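\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bn}{\mathbf n}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\divg}{div}

\title{A Short Proof of the A Priori Error Estimate of the\\ Deep Mixed Residual Method for Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the a priori error estimates of Li, Tai, Yang and Zhu for the deep mixed residual method. The loss of a two-layer network of width $m$ is the average of $m^2$ values of one kernel, and this kernel does not depend on $m$. Its diagonal bounds the approximation error, and its largest deviation from its mean bounds the quadrature error. No Rademacher complexity is needed. We recover the rate $m^{-1}+n^{-1/2}$ for the Neumann problem with $n$ samples, and we improve the Dirichlet rate from $m^{-1/2}+n^{-1/4}$ to $m^{-2/3}+n^{-1/3}$.
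\end{abstract}

\section{Introduction}

Neural networks need no mesh, which makes them attractive trial functions for partial differential equations (PDEs) in high dimension. The deep mixed residual method \cite{cai,lyu} trains two of them: a network $\phi$ for the solution and a network $\bpsi$ for its gradient. For the equation $-\Delta u=f$, the expected loss is
\[
\|\nabla\phi-\bpsi\|_{L^2(\Omega)}^2+\lambda_1\|\divg\bpsi+f\|_{L^2(\Omega)}^2
\]
plus a boundary penalty. What is actually minimized is an empirical loss, in which the integrals are replaced by averages over random points. An error estimate must therefore account for the finite width $m$ (the approximation error) and for the finite sample size $n$ (the quadrature error).

Li, Tai, Yang and Zhu \cite{ltyz} proved such an estimate for two-layer networks and solutions in a Barron space, with no condition linking $m$ and $n$. For the approximation error, they interpolate cosines by ReLU networks, turn these into squared ReLU networks by finite differences, and apply a convex hull lemma. For the quadrature error, they develop a calculus of Rademacher complexities, based on symmetrization, the Ledoux--Talagrand contraction lemma and Massart's lemma, and apply it to each term of the loss. The later analyses of the method known to us also rest on Rademacher complexity. They treat deep networks with exact boundary conditions \cite{gu}, high-order equations \cite{bcds} and the biharmonic equation \cite{bgl}. For the deep Ritz method and physics-informed networks, sharper rates are obtained in \cite{xlh} with the heavier tools of localization.

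The proof below uses the fact that the loss is quadratic and the network is an average of neurons. Its ingredients come from several places. Writing a squared loss as an interaction between pairs of neurons is standard in mean field theory \cite{mmn}. For a finite dictionary, bounding the deviation of a quadratic risk by the largest error in the Gram matrix is a known device in regression \cite{gr}. Random sampling of neurons is Maurey's argument \cite{pisier,barron}, and the use of Taylor's formula to represent Barron functions by squared ReLUs is taken from Klusowski and Barron \cite{kb}. The maximum of the kernel error is estimated by Kolmogorov's dyadic chaining. The integration by parts in Section~\ref{sec:error} is that of \cite{ltyz}.

\medskip
\noindent\textbf{Main contribution:} We combine these ideas into a simpler proof of both main theorems of \cite{ltyz}.
\begin{enumerate}
\item One identity, \eqref{eq:key}, gives both errors for both boundary conditions.
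\item The quadrature error is reduced to the law of large numbers for Lipschitz functions on a fixed cube. We prove the required bound by expanding a power of a sum. Symmetrization, contraction and the term-by-term complexity estimates all disappear.
\item The approximation error is estimated directly in the empirical loss, from an exact representation of the solution. No interpolation or Sobolev approximation theorem is used.
\item The Dirichlet rate improves at no extra cost.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and states the theorems. Section~\ref{sec:error} bounds the error of the trained networks by an approximation error and a quadrature error, and Section~\ref{sec:est} estimates these two quantities. No result from the literature is used beyond textbook calculus and probability.

\section{Preliminaries}\label{sec:prelim}

\subsection{The deep mixed residual method for elliptic PDEs}

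Let $\Omega=[0,1]^d$, with outer normal $\bn$. We write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. The Neumann and Dirichlet problems are
\begin{align}
-\Delta u+u&=f\ \text{ in }\Omega, & \nabla u\cdot\bn&=g_1\ \text{ on }\partial\Omega,\label{eq:N}\\
-\Delta u&=f\ \text{ in }\Omega, & u&=g_2\ \text{ on }\partial\Omega.\label{eq:D}
\end{align}
Put $\kappa=1$ for \eqref{eq:N} and $\kappa=0$ for \eqref{eq:D}, and fix weights $\lambda_1,\lambda_2>0$. The residuals of a pair $\Phi=(\phi,\bpsi)$ are
\[
r(\Phi)=\big(\nabla\phi-\bpsi,\ \sqrt{\lambda_1}\,(-\divg\bpsi+\kappa\phi-f)\big),\qquad
r_b(\Phi)=\begin{cases}\sqrt{\lambda_2}\,(\bpsi\cdot\bn-g_1)&\text{for \eqref{eq:N}},\\ \sqrt{\lambda_2}\,(\phi-g_2)&\text{for \eqref{eq:D}}.\end{cases}
\]
Both are affine in $\Phi$ and vanish at $U=(u,\nabla u)$. Draw independent uniform points $x_1,\dots,x_n\in\Omega$ and $\bar x_1,\dots,\bar x_{\bar n}\in\partial\Omega$, where $\bar n\ge n/d^2$. The empirical loss is
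\[
L_n(\Phi)=\frac1n\sum_{i=1}^n|r(\Phi)(x_i)|^2+\frac1{\bar n}\sum_{i=1}^{\bar n}|r_b(\Phi)(\bar x_i)|^2 .
\]
Since $|\partial\Omega|=2d$, its expectation for fixed $\Phi$ is
\[
L(\Phi)=\|r(\Phi)\|^2+\frac1{2d}\|r_b(\Phi)\|_\partial^2 .
\]
The error $\Err(\Phi)\ge0$ is defined by
\[
\Err(\Phi)^2=\|\phi-u\|_{H^1(\Omega)}^2+\|\bpsi-\nabla u\|_{H_{\divg}(\Omega)}^2,\qquad \|p\|_{H_{\divg}(\Omega)}^2=\|p\|^2+\|\divg p\|^2 .
\]
The notation $X\lesssim Y$ means $X\le Cd^qY$, where $q$ is an absolute constant and $C$ depends only on $\lambda_1,\lambda_2$.

\subsection{Barron space and two-layer networks}

\begin{definition}
The Barron space $\B^s(\Omega)$ consists of the real functions $v$ on $\Omega$ for which
\[
\|v\|_{\B^s}=\inf\int_{\R^d}(1+|\omega|_1)^s|\tilde v(\omega)|\,d\omega
\]
is finite. The infimum runs over all integrable $\tilde v$ with $v(x)=\int e^{i\omega\cdot x}\tilde v(\omega)\,d\omega$ on $\Omega$.
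\end{definition}

Let $u\in\B^4(\Omega)$. Number the components of $U$ as $U_0=u$ and $U_j=\partial_ju$, and set $B_j=\|U_j\|_{\B^3}$. Differentiation in $x_j$ multiplies $\tilde u$ by $i\omega_j$. Hence $U$ is $C^1$, all entries of $U$ and $\nabla U$ are bounded by $\|u\|_{\B^4}$, and
\begin{equation}\label{eq:Bj}
B_0+B_1+\dots+B_d\le\|u\|_{\B^4}.
\end{equation}

The activation function is $\sigma(z)=\operatorname{ReQU}(z)=\max\{z,0\}^2$. The network classes of \cite{ltyz} are
\[
V^m_v=\Big\{c+\frac1m\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i)\ \Big|\ |c|\le2\|v\|_{\B^3},\ |a_i|\le8\|v\|_{\B^3},\ |w_i|_2\le1,\ |b_i|\le1\Big\}
\]
and $W^m_{\nabla u}=V^m_{\partial_1u}\times\dots\times V^m_{\partial_du}$.

\begin{remark}\label{rem:rows}
In \cite{ltyz} the inner weights of $\bpsi$ are collected in matrices, and their constraint is written $\|\boldsymbol W_i\|_2\le1$. That paper builds its vector approximant one entry at a time, so the constraint it uses is a bound on each row, as above. Appendix~\ref{app:matrix}, which the proof does not need, discusses the spectral norm.
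\end{remark}

\subsection{Main results}

Let $\hat\Phi=(\hat\phi,\hat\bpsi)$ be any measurably chosen minimizer of $L_n$ over $V^m_u\times W^m_{\nabla u}$. Minimizers exist because the parameters range over a compact set. In both theorems $m,n\ge1$ are arbitrary, and $\E$ refers to the sample points.

\begin{theorem}\label{thm:N}
If the solution $u$ of the Neumann problem \eqref{eq:N} lies in $\B^4(\Omega)$, then
\[
\E\|\hat\phi-u\|_{H^1(\Omega)}^2+\E\|\hat\bpsi-\nabla u\|_{H_{\divg}(\Omega)}^2\lesssim\|u\|_{\B^4}^2\Big(\frac1m+\frac1{\sqrt n}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:D}
If the solution $u$ of the Dirichlet problem \eqref{eq:D} lies in $\B^4(\Omega)$, then
\[
\E\|\hat\phi-u\|_{H^1(\Omega)}^2+\E\|\hat\bpsi-\nabla u\|_{H_{\divg}(\Omega)}^2\lesssim\|u\|_{\B^4}^2\Big(\frac1{m^{2/3}}+\frac1{n^{1/3}}\Big).
\]
In particular, the bound $\|u\|_{\B^4}^2(m^{-1/2}+n^{-1/4})$ of \cite{ltyz} holds.
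\end{theorem}

The case $u=0$ is trivial. Multiplying $u$ and the data by a positive number multiplies the network classes and the minimizers by the same number. We therefore assume from now on that $\|u\|_{\B^4}=1$.

\section{Error analysis for the elliptic problems}\label{sec:error}

We begin by expressing the loss through networks of width one. For $\theta=(c_j,a_j,w_j,b_j)_{j=0}^d$ in the cube $Q=[-1,1]^{(d+1)(d+3)}$, let $N_\theta$ be the pair $(\phi,\bpsi)$ with components
\begin{equation}\label{eq:neuron}
B_j\big(2c_j+8a_j\sigma(w_j\cdot x+b_j)\big),\qquad j=0,\dots,d.
\end{equation}
Let $\Theta=\{\theta\in Q:|w_j|_2\le1\text{ for all }j\}$. Then $V^m_u\times W^m_{\nabla u}$ is exactly the set of averages
\[
\Phi=\frac1m\sum_{i=1}^mN_{\theta_i},\qquad\theta_1,\dots,\theta_m\in\Theta .
\]
Note that $B_j\le1$, that $|w_j\cdot x+b_j|\le d+1$, and that $\sigma'(z)=2\max\{z,0\}$ is Lipschitz. Also, the residuals of $N_\theta$ are linear in $N_\theta-U$ and its first derivatives. This gives the following property.
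\begin{itemize}
\item[(P)] As functions of $\theta\in Q$, the quantities $N_\theta(x)$, $\nabla N_\theta(x)$, $r(N_\theta)(x)$ and $r_b(N_\theta)(x)$ are bounded and Lipschitz, with constants $\lesssim1$ uniformly in $x$.
\end{itemize}

Define two kernels on $Q\times Q$ by
\begin{equation}\label{eq:kernel}
k_n(\theta,\theta')=\frac1n\sum_{i=1}^n\big(r(N_\theta)\cdot r(N_{\theta'})\big)(x_i)+\frac1{\bar n}\sum_{i=1}^{\bar n}\big(r_b(N_\theta)\,r_b(N_{\theta'})\big)(\bar x_i),\qquad k=\E k_n .
\end{equation}
The residuals are affine, so the residual of an average is the average of the residuals. Expanding the squares, we obtain for $\Phi=\frac1m\sum_iN_{\theta_i}$ the identity
\begin{equation}\label{eq:key}
L_n(\Phi)=\frac1{m^2}\sum_{i,l=1}^mk_n(\theta_i,\theta_l),\qquad L(\Phi)=\frac1{m^2}\sum_{i,l=1}^mk(\theta_i,\theta_l).
\end{equation}
Thus $|L-L_n|\le\max|k-k_n|$ for all networks of all widths. In particular,
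\begin{equation}\label{eq:split}
L(\hat\Phi)\le E_1+E_2,\qquad\text{where}\quad E_1=\max_{Q\times Q}|k-k_n|,\quad E_2=\min_{V^m_u\times W^m_{\nabla u}}L_n .
\end{equation}
We call $E_1$ the quadrature error and $E_2$ the approximation error. In the rest of this section we pass from $L(\hat\Phi)$ to $\Err(\hat\Phi)$.

\subsection{Neumann boundary condition}

\begin{theorem}\label{thm:stabN}
For problem \eqref{eq:N}, $\Err(\hat\Phi)^2\lesssim E_1+E_2$.
\end{theorem}

The proof uses the following lemma, which serves both boundary conditions. Its first part is the classical multiplicative trace inequality, with the usual proof \cite[Section 1.5]{grisvard}.

\begin{lemma}\label{lem:energy}
Every $v\in C^1(\Omega)$ satisfies
\begin{equation}\label{eq:trace}
\|v\|_\partial^2\lesssim\|v\|\,\|v\|_{H^1}.
\end{equation}
For either problem and any $C^1$ pair $\Phi$, with $e=\phi-u$ and $p=\bpsi-\nabla u$,
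\begin{equation}\label{eq:energy}
\Err(\Phi)^2\lesssim L(\Phi)+\|e\|_\partial\,\|p\cdot\bn\|_\partial .
\end{equation}
\end{lemma}

\begin{proof}
The field $y(x)=2x-(1,\dots,1)$ has $y\cdot\bn=1$ on $\partial\Omega$. The divergence theorem for $v^2y$ gives
\[
\|v\|_\partial^2=2d\|v\|^2+2\int_\Omega v\,y\cdot\nabla v\,dx .
\]
The last term has modulus at most $2\sqrt d\,\|v\|\|\nabla v\|\le d\|v\|^2+\|\nabla v\|^2$. This proves \eqref{eq:trace}, and also $d\|v\|^2\le\|\nabla v\|^2+\|v\|_\partial^2$.

Write $L=L(\Phi)$ and $\Err=\Err(\Phi)$. The residuals $\rho=\nabla e-p$ and $\tau=\kappa e-\divg p$ satisfy $\|\rho\|^2+\|\tau\|^2\lesssim L$. Therefore
\[
\Err^2\lesssim L+\|e\|_{H^1}^2\lesssim L+\|\nabla e\|^2+\kappa\|e\|^2 .
\]
When $\kappa=0$, the second step uses $d\|e\|^2\le\|\nabla e\|^2+\|e\|_\partial^2$ and $\|e\|_\partial^2\lesssim L$. Integration by parts gives
\[
\|\nabla e\|^2+\kappa\|e\|^2=\int_\Omega(\rho\cdot\nabla e+\tau e)\,dx+\int_{\partial\Omega}e\,p\cdot\bn\,ds\lesssim\sqrt L\,\Err+\|e\|_\partial\|p\cdot\bn\|_\partial .
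\]
Absorbing $\sqrt L\,\Err$ by Young's inequality yields \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stabN}]
Take $\Phi=\hat\Phi$. The boundary penalty gives $\|p\cdot\bn\|_\partial\lesssim\sqrt L$, and \eqref{eq:trace} gives $\|e\|_\partial\lesssim\Err$. By \eqref{eq:energy}, $\Err^2\lesssim L+\sqrt L\,\Err$, so $\Err^2\lesssim L$. Now use \eqref{eq:split}.
\end{proof}

\subsection{Dirichlet boundary condition}

\begin{theorem}\label{thm:stabD}
For problem \eqref{eq:D}, $\Err(\hat\Phi)^2\lesssim(E_1+E_2)^{2/3}$.
\end{theorem}

\begin{proof}
Take $\Phi=\hat\Phi$. This time the boundary penalty gives $\|e\|_\partial\lesssim\sqrt L$. By (P), $\|p\|_{H^1}\lesssim1$ and $L\lesssim1$. Applying \eqref{eq:trace} to the components of $p$, we get $\|p\cdot\bn\|_\partial^2\lesssim\|p\|\le\Err$. Hence \eqref{eq:energy} becomes $\Err^2\lesssim L+L^{1/2}\Err^{1/2}$. Young's inequality with exponents $4/3$ and $4$ gives $\Err^2\lesssim L+L^{2/3}\lesssim L^{2/3}$. Now use \eqref{eq:split}.
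\end{proof}

\subsection{Comparison with earlier rates}

In \cite{ltyz} the factor $\|p\cdot\bn\|_\partial$ in the Dirichlet case is bounded by a constant, which leads to the exponent $1/2$. Keeping the small factor $\|p\|$ in the trace inequality raises it to $2/3$. For physics-informed networks bounded in $H^2$ on a smooth domain, the same exponent follows by interpolation from an $H^{1/2}$ estimate \cite[Remark 10]{mz}.

As in the main theorems of \cite{ltyz}, our constants are polynomial in $d$, of unspecified degree. We have not tried to minimize the degree, and the elementary count in Lemma~\ref{lem:lln} makes it larger than a Rademacher computation would.

\section{Estimates of the approximation and quadrature errors}\label{sec:est}

\subsection{Approximation error for Barron functions}

A Barron function is exactly the mean of one random admissible neuron.

\begin{lemma}\label{lem:rep}
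For every $v\in\B^3(\Omega)$ there is a random triple $(a,w,b)$ with $|a|\le1$, $|w|_2\le1$ and $|b|\le1$ such that
\[
v(x)=8\|v\|_{\B^3}\,\E_{a,w,b}\big[a\,\sigma(w\cdot x+b)\big]\qquad\text{for all }x\in\Omega .
\]
\end{lemma}

This is Taylor's formula for the cosine; the computation is in Appendix~\ref{app:rep}. Maurey's argument can now be run inside \eqref{eq:key}.

\begin{lemma}\label{lem:E2}
For every choice of the sample points, $E_2\lesssim1/m$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rep} to each $U_j$ and take $c_j=0$. This gives a random $\theta\in\Theta$ with $\E_\theta N_\theta=U$. By (P) we may differentiate under the expectation, so $\E_\theta\,r(N_\theta)=r(U)=0$ and $\E_\theta\,r_b(N_\theta)=r_b(U)=0$ pointwise. Let $\theta_1,\dots,\theta_m$ be independent copies of $\theta$. Then $k_n(\theta_i,\theta_l)$ has mean zero for $i\ne l$, and only the diagonal of \eqref{eq:key} remains:
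\[
E_2\le\E_{\theta_1,\dots,\theta_m}L_n\Big(\frac1m\sum_{i=1}^mN_{\theta_i}\Big)=\frac1m\,\E_\theta\,k_n(\theta,\theta)\lesssim\frac1m .\qedhere
\]
\end{proof}

\subsection{Estimation of the quadrature error}

The quantity $E_1$ involves only averages of Lipschitz functions on a fixed cube. The bound we need for these is classical; see \cite[Section 2.2]{vw} for the method. We give a direct proof.

\begin{lemma}\label{lem:lln}
Let $F_1,\dots,F_n$ be independent random functions on $[-1,1]^D$ with $|F_i(0)|\le M$ and $|F_i(t)-F_i(t')|\le M|t-t'|_\infty$. Then $Z=\frac1n\sum_i(F_i-\E F_i)$ satisfies
\[
\E\max_t|Z(t)|\le\frac{10DM}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
First let $S=\frac1n\sum_iY_i$, where the $Y_i$ are independent, centered and bounded in modulus by $\delta$. In the expansion of $\E(\sum_iY_i)^{2D}$, a term vanishes if some index occurs exactly once. Every other term involves at most $D$ distinct indices. There are at most $n^DD^{2D}$ such terms: list $D$ indices, then choose an entry of the list for each of the $2D$ factors. Thus $\E S^{2D}\le(D\delta/\sqrt n)^{2D}$. For any $K$ averages of this kind, Jensen's inequality gives
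\begin{equation}\label{eq:max}
\E\max_{\alpha\le K}|S_\alpha|\le\Big(\sum_{\alpha\le K}\E S_\alpha^{2D}\Big)^{1/(2D)}\le K^{1/(2D)}\,\frac{D\delta}{\sqrt n}.
\end{equation}

By continuity it suffices to consider $t\in(-1,1)^D$. Round each coordinate of $t$ toward zero to a multiple of $2^{-j}$, and call the result $t_j$. Then $t_0=0$, $|t_j-t_{j-1}|_\infty\le2^{-j}$, and
\[
Z(t)=Z(0)+\sum_{j\ge1}\big(Z(t_j)-Z(t_{j-1})\big).
\]
The point $t_j$ determines $t_{j-1}$ and takes at most $2^{(j+1)D}$ values. So \eqref{eq:max} applies to the $j$th term with $K=2^{(j+1)D}$ and $\delta=2^{1-j}M$, where $Z(0)$ counts as the term $j=0$. Summing over $j$,
\[
\E\max_t|Z(t)|\le\frac{DM}{\sqrt n}\sum_{j\ge0}2^{(j+1)/2}\,2^{1-j}\le\frac{10DM}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorems~\ref{thm:N} and~\ref{thm:D}]
By (P), each summand in \eqref{eq:kernel} is bounded and Lipschitz on $Q\times Q$, with constants $\lesssim1$. Apply Lemma~\ref{lem:lln}, with $D=2(d+1)(d+3)$, to the interior average and to the boundary average. Since $\bar n\ge n/d^2$, this gives $\E E_1\lesssim n^{-1/2}+\bar n^{-1/2}\lesssim n^{-1/2}$. Together with Lemma~\ref{lem:E2},
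\[
\E(E_1+E_2)\lesssim\frac1m+\frac1{\sqrt n}.
\]
Theorem~\ref{thm:N} now follows from Theorem~\ref{thm:stabN}. For the Dirichlet problem, Theorem~\ref{thm:stabD} and Jensen's inequality give
\[
\E\,\Err(\hat\Phi)^2\lesssim\Big(\frac1m+\frac1{\sqrt n}\Big)^{2/3}\le\frac1{m^{2/3}}+\frac1{n^{1/3}}.\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

We follow the idea of \cite{kb}, and write the Taylor polynomial in terms of $\sigma$ as well. The case $v=0$ is trivial. Otherwise $\|v\|_{\B^3}\ge\max|v|>0$. Put $s=1+|\omega|_1$, and choose $\tilde v=e^{i\beta}|\tilde v|$ with $\int s^3|\tilde v|\,d\omega\le2\|v\|_{\B^3}$. Since $v$ is real,
\[
v(x)=\int_{\R^d}\cos(\omega\cdot x+\beta(\omega))\,|\tilde v(\omega)|\,d\omega .
\]
Fix $\omega$. The cosine equals $h(z)=\cos(sz+\beta)$ at $z=\omega\cdot x/s$, and $|z|\le1$ for $x\in\Omega$. Taylor's formula at $-1$ reads
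\[
h(z)=h(-1)+h'(-1)(1+z)+\tfrac12h''(-1)(1+z)^2+\tfrac12\int_{-1}^1h'''(t)\,\sigma(z-t)\,dt .
\]
On $[-1,1]$ we have
\[
1=\sigma(1),\qquad 1+z=\sigma(1)+\tfrac14\sigma(1+z)-\tfrac14\sigma(1-z),\qquad(1+z)^2=\sigma(1+z).
\]
Hence the cosine is the integral of $\sigma(w\cdot x+b)$ against an explicit signed measure, supported where $w\in\{0,\pm\omega/s\}$ and $|b|\le1$. The total variation of this measure is at most
\[
1+\tfrac32s+\tfrac12s^2+s^3\le4s^3 .
\]
Integrating in $\omega$, we obtain $v(x)=\int\sigma(w\cdot x+b)\,d\nu(w,b)$ for a signed measure $\nu$ on $\{|w|_2\le1,\ |b|\le1\}$, with total variation $0<\|\nu\|_{TV}\le8\|v\|_{\B^3}$. Draw $(w,b)$ from $|\nu|/\|\nu\|_{TV}$, and let $a$ be the sign $\frac{d\nu}{d|\nu|}(w,b)$ multiplied by $\|\nu\|_{TV}/(8\|v\|_{\B^3})$. This triple has the stated properties.\qed

\section{The matrix constraint in Remark~\ref{rem:rows}}\label{app:matrix}

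Let $\boldsymbol W_i$ be the matrix whose $j$th row is the $i$th inner weight of $\psi_j$. Suppose that we require its \emph{spectral} norm to be at most $1$.

\emph{With the outer bounds $8B_j$, convergence then fails for $d\ge26$.} So this cannot be the intended class. To see this, define
\[
T(v)=\sup\Big\{\int_\Omega v\,\partial_1^3\eta\,dx\ \Big|\ \eta\in C_c^\infty((0,1)^d),\ |\eta|\le1\Big\}.
\]
This is a lower semicontinuous seminorm on $L^2(\Omega)$, possibly infinite, and it equals $\|\partial_1^3v\|_{L^1}$ for smooth $v$. On each line parallel to the first axis, $\partial_1^2\sigma(w\cdot x+b)$ is a step function with at most one jump, of size $2w_1^2$. Hence $T(\sigma(w\cdot x+b))\le2w_1^2$. The first column of each $\boldsymbol W_i$ has length at most $1$, so every admissible $\bpsi$, of any width, satisfies
\[
\sum_{j=1}^d\frac{T(\psi_j)}{B_j}\le16 .
\]
The same inequality holds for every $L^2$ limit of such networks.

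Now drop the normalization of $u$, and take $u(x)=\cos(\xi\cdot x)\,e^{-|x|^2/(2K)}$ with $\xi=(K,1,\dots,1)$. It solves \eqref{eq:N} and \eqref{eq:D} for the corresponding data. We may take for $\tilde u$ the mean of the two Gaussian densities with centers $\pm\xi$ and covariance $I/K$. As $K\to\infty$,
\[
B_j\le(1+o(1))K^3\xi_j,\qquad T(\partial_ju)=(2/\pi+o(1))K^3\xi_j .
\]
Thus $\sum_{j=1}^dT(\partial_ju)/B_j\ge2d/\pi-o(1)$, which exceeds $16$ for $d\ge26$ and large $K$. So $\nabla u$ is at a positive $L^2$ distance from the set of all admissible networks.

\emph{With $\|u\|_{\B^4}$ in place of $B_j$ in the bounds for $\bpsi$, both theorems hold under the spectral constraint.} Normalize $\|u\|_{\B^4}=1$ again. Replace $B_j$ by $1$ in \eqref{eq:neuron} for $j\ge1$, and add the spectral constraint to the definition of $\Theta$. Only the random $\theta$ in Lemma~\ref{lem:E2} needs to change. By \eqref{eq:Bj}, we can select at most one index $j\ge1$ at random, each $j$ with probability $B_j$. Draw the selected block and the block $0$ as before, and set all other blocks to zero. The weight matrix then has at most one nonzero row, so $\theta\in\Theta$, and still $\E_\theta N_\theta=U$.

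\end{document}
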